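\documentclass[twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\id}{id}

\begin{document}

\title{A Nagumo Theorem for Discrete-Time Safety Filters with Nearly Invertible Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
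\maketitle

\begin{abstract}
In this paper, we prove a counterpart of Nagumo's boundary test for robust controlled invariance of discrete-time, time-varying nonlinear systems. The input set is compact and convex. The model is continuous and injective in the state for each fixed input, or is a uniform limit of such models, which covers exactly sampled differential equations at any sampling period. Suppose the boundary of a compact set can be steered into a closed target without cavities, either by a continuous feedback or with a contractible set of admissible inputs at each point. We show that every interior state can then be steered into the target. No bound on the step length and no convexity of the set or target is needed. For control-affine models and convex targets, a pointwise check of the boundary is necessary and sufficient. Given continuous families of feasible plans on a boundary, the result also yields feasibility of predictive safety filters and a construction of time-varying barrier functions. The geometric hypotheses are exact for smooth compact sets in dimension at least two: the pointwise test is valid for all invertible control-affine models if and only if the set is convex, and the continuous test is valid for all invertible models if and only if it has no cavities.
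\end{abstract}

\section{Introduction}

A safety filter replaces a proposed input by a nearby one that keeps the state in a safe set. Its guarantee rests on a fact that must be established offline: at every state of that set, some input is safe. Control barrier functions encode this fact \cite{Ames2017,Agrawal2017}, and predictive safety filters need it for their terminal sets \cite{Wabersich2023,ShawCortez2023}.

In continuous time, it is enough to examine the boundary of the set. This is the content of Nagumo's theorem and of its extension to control systems \cite{Nagumo1942,Aubin1991}. A discrete-time trajectory, however, can jump over the boundary, and the corresponding test is known to fail in general \cite[Ch.~4]{Blanchini2015}. General verification methods therefore cover the whole set \cite{LiLiu2016,Brown2023}. Shaw Cortez, Drgo\v{n}a, Vrabie and Halappanavar \cite[Thm.~3]{ShawCortez2023} recover part of the continuous-time picture. They bound the length of a step and check only a layer from which the boundary can be reached in one step. This layer thickens with the sampling period, the input range and the motion of the set. On their two-tank example it is the entire safe set (Section~\ref{ssec:tank}). Their result raises the question of when the layer can be dispensed with.

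Boundary tests are known in two special situations. In the first, the dynamics respect convexity or order. For linear systems, a polytope can be checked at its vertices \cite{Gutman1986}, and \cite{Fiacchini2012} gives boundary conditions for convex sets under convex difference inclusions. For order-preserving systems, \cite{Saoud2023,Alavi2026} reduce verification to extremal states. In the second situation, there is no input to choose. A homeomorphism maps boundaries to boundaries, which is used in \cite{Xue2017} for differential equations and in \cite{Liang2022} for neural networks. In \cite{Lew2023}, the related property of open maps is used for sampling-based reachability. Topological arguments have also been applied to obstructions to continuous-time barrier functions \cite{deSa2026}, and \cite{Wu2026} obtains feasibility of learned predictive policies from finite covers of the reachable safe trajectories.

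Neither situation covers a general nonlinear system with inputs. Different boundary states need different inputs, so one cannot fix the input. Nor can one fix a feedback, since the closed loop need not be injective and a continuous safe feedback need not exist (Example~\ref{ex:disc}). Openness, which suffices without inputs, does not suffice with them (Example~\ref{ex:open}).

In this work, we show that invertibility of the \emph{open-loop} model, or a limit version of it, is the property that restores the boundary test. For such models with a compact convex input set, we prove that a state enclosed by a continuous family of trajectories can be kept enclosed, however long the steps are. The main contributions are: (1) a discrete-time Nagumo theorem for compact, possibly nonconvex, time-varying sets and targets without cavities, under a continuity or contractibility condition on the boundary inputs (Theorem~\ref{thm:nagumo}); (2) an exact description of the smooth sets for which the pointwise and the continuous boundary tests are valid (Theorem~\ref{thm:sharp}); and (3) extensions to predictive filters, to the construction of time-varying barrier functions from suitable boundary roll-outs, and to small state-dependent uncertainty (Theorems~\ref{thm:psf}--\ref{thm:structured}). To our knowledge, no boundary test of this generality was available for discrete-time control systems. The tools, Brouwer degree and graph approximation, are classical.

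Section~\ref{sec:background} fixes notation and states the problem. Section~\ref{sec:main} proves the boundary test and its sharpness. Section~\ref{sec:ext} contains the extensions, and Section~\ref{sec:examples} the examples.

\section{Background}\label{sec:background}

\subsection{Notation and Preliminaries}

Norms are Euclidean and $\B$ is the closed unit ball. The interior, closure and boundary of $\cS$ are $\inte\cS$, $\overline{\cS}$ and $\partial\cS$. We write $\cS\oplus r\B$ for the Minkowski sum and $\cS\ominus r\B=\{x: x+r\B\subset\cS\}$. The \emph{signed distance} of a nonempty compact set $\cS$ is the $1$-Lipschitz function $\dist(x,\R^n\setminus\cS)-\dist(x,\cS)$. A set is \emph{contractible} if it is nonempty and can be continuously deformed within itself to a point. A \emph{cavity} of a closed set is a bounded connected component of its complement.

Throughout, $\Omega\subset\R^n$ is nonempty, bounded and open. For a continuous $g:\partial\Omega\to\R^n$ and $p\notin g(\partial\Omega)$, the \emph{winding number} $w(g,p)$ is the Brouwer degree $\deg(G,\Omega,p)$ of any continuous extension $G$ of $g$ to $\overline\Omega$. We use the following facts \cite[Ch.~1, \S\S3--5]{Deimling1985}.
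\begin{enumerate}[label=(D\arabic*),leftmargin=*]
\item $w(g,p)=w(g-p,0)$, and $w(\id,p)=1$ for $p\in\Omega$. If $p\notin G(\overline\Omega)$, then $\deg(G,\Omega,p)=0$.
\item $w(g_t,p)$ is constant along any homotopy $g_t$ that avoids $p$. The function $w(g,\cdot)$ is constant on each component $\Delta$ of $\R^n\setminus g(\partial\Omega)$. Its value $w(g,\Delta)$ is zero if $\Delta$ is unbounded.
\item If $\Delta$ is bounded and open, $\varphi:\overline\Delta\to\R^n$ is continuous and injective, and $x\in\Delta$, then $\deg(\varphi,\Delta,\varphi(x))$ is odd.
\item If $\varphi:\R^n\to\R^n$ is continuous and $p\notin\varphi(g(\partial\Omega))$, then
\[
w(\varphi\circ g,p)=\sum_\Delta w(g,\Delta)\deg(\varphi,\Delta,p),
\]
where $\Delta$ runs over the bounded components of $\R^n\setminus g(\partial\Omega)$ and finitely many terms are nonzero.
\end{enumerate}
Here (D3) is the consequence of Borsuk's theorem used to prove invariance of domain, and (D4) is Leray's product formula.

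\subsection{Problem Formulation}

We use the system class of \cite{ShawCortez2023}:
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k,k)+d(x_k,u_k,k),\quad \|d\|\le L_d,
\end{equation}
with state $x_k\in\R^n$, input $u_k\in\cU$, known model $f$ and unknown disturbance $d$. As standing assumptions, $\cU\subset\R^m$ is nonempty, compact and convex, and each $f(\cdot,\cdot,k)$ is continuous. The state constraints are $\cX(k)=\{x:b(x,k)\ge0\}$, and a candidate barrier function $h$ defines the safe sets $\cC(k)=\{x:h(x,k)\ge0\}$. We take $b$ and $h$ continuous in $x$, and $\cC(k)$ nonempty and compact.

Given closed \emph{targets} $\cT(k)$, the admissible inputs at $x$ are
\begin{equation}\label{eq:K}
\cK(x,k)=\{u\in\cU: f(x,u,k)\in\cT(k+1)\}.
\end{equation}
Two choices are of interest:
\begin{align}
\cT(k)&=\cC(k)\ominus L_d\B, \label{eq:T1}\\
\cT(k)&=\{x: h(x,k)\ge L_hL_dL_f^{N-1}\}, \label{eq:T2}
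\end{align}
where $L_h$ and $L_f$ are Lipschitz constants of $h$ and $f$ in $x$, and $N\geq1$ is a horizon. Suppose $\cK(x,k)\ne\emptyset$ for all $k$ and all $x\in\cC(k)$. With \eqref{eq:T1}, this says that the sets $\cC(k)$ are \emph{robustly controlled invariant}. With \eqref{eq:T2}, it says that $h$ is an \emph{$N$-step robust barrier function} in the sense of \cite[Def.~1]{ShawCortez2023}.

\begin{problem}\label{prob}
Determine when admissible inputs on $\partial\cC(k)$ imply that $\cK(x,k)\neq\emptyset$ for every $x\in\cC(k)$, with no bound on the step $f(x,u,k)-x$ or on the motion of the sets.
\end{problem}

When one time step is under discussion we drop $k$ and write $\cC=\cC(k)$ and $\cT=\cT(k+1)$.

\section{Boundary Test for Robust Barrier Functions}\label{sec:main}

\subsection{Nearly Invertible Models}

We begin with the hypothesis on the dynamics.

\begin{definition}\label{def:ni}
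The model $f$ is \emph{invertible} on $\cW\subset\R^n$ if $f(\cdot,u)$ is injective on $\cW$ for every $u\in\cU$. It is \emph{nearly invertible} on $\cW$ if, for each compact $\cW'\subset\cW$, it is a uniform limit on $\cW'\times\cU$ of continuous models $f_j$ that are invertible on $\cW'$.
\end{definition}

\begin{remark}\label{rem:ni}
The following models are nearly invertible.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The exact zero-order-hold discretization of $\dot x=F(x,u,t)$, with $F$ continuous and locally Lipschitz in $x$, for any sampling period over which the solutions from $\cW$ exist. It is invertible by backward uniqueness.
\item Models with $(f(x,u)-f(x',u))^\top(x-x')\ge0$, by taking $f_j=f+x/j$. These include Euler steps of length $\Delta t$ for vector fields with Lipschitz constant at most $1/\Delta t$.
\item All linear models $Ax+Bu$, by approximating $A$ with nonsingular matrices.
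\item A nearly invertible model followed by the projection $\Pi$ onto a closed convex set, as in state saturation. Take $(\Pi+\id/j)\circ f_j$.
\item A nearly invertible model with an input delay, that is, $(x,v)\mapsto(f(x,v),u)$ on $\cW\times\cU$. Take $(f_j(x,v),u+v/j)$.
\end{enumerate}
\end{remark}

\subsection{Enclosed Regions}

For linear systems, convex combinations of trajectories are trajectories. For nonlinear systems, we replace the convex hull by the following set.

\begin{definition}
The region \emph{enclosed} by a continuous map $g:\partial\Omega\to\R^n$ is
\[
\cE(g)=g(\partial\Omega)\cup\{p\notin g(\partial\Omega): w(g,p)\ne0\}.
\]
\end{definition}

The map $g$ may fold or intersect itself. By (D1) and (D2), $\cE(g)$ is compact, $\cE(\id)=\overline\Omega$, and $\cE(g+v)=\cE(g)+v$ for $v\in\R^n$.

\begin{lem}\label{lem:cav}
Let $\cT$ be closed and $g(\partial\Omega)\subset\cT$. If $w(g,\cdot)$ vanishes at one point of each cavity of $\cT$, and in particular if $\cT$ has no cavities, then $\cE(g)\subset\cT$. Closed convex sets have no cavities. The absence of cavities is preserved by intersections and by the operation $\cS\mapsto\cS\ominus r\B$.
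\end{lem}
\begin{proof}
Each component of $\R^n\setminus\cT$ is disjoint from $g(\partial\Omega)$. By (D2), $w(g,\cdot)$ is constant on it, and zero if it is unbounded. This gives the first claim. A closed set has no cavities exactly when its complement is a union of unbounded connected sets. The complement of a closed convex set is a union of half-spaces, and the complement of an intersection is the union of the complements. Finally, $\cS\ominus r\B$ is an intersection of translates of $\cS$.
\end{proof}

A constraint that ignores at least one state coordinate creates no cavity, because the states violating it form a union of lines. Thus position obstacles create no cavities when the state also contains a velocity.

The key step is to compare an enclosed state with each state of the enclosing family \emph{under that state's own input}.

\begin{lem}\label{lem:key}
Let $g:\partial\Omega\to\R^n$ and $\kappa:\partial\Omega\to\cU$ be continuous, let $f$ be nearly invertible on $\cE(g)$, and let $x\in\cE(g)$. If
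\begin{equation}\label{eq:Phi}
\Phi(y)=f(g(y),\kappa(y))-f(x,\kappa(y))
\end{equation}
has no zero on $\partial\Omega$, then $w(\Phi,0)\ne0$.
\end{lem}
\begin{proof}
Since $\Phi$ has no zero, $x\notin g(\partial\Omega)$, and hence $w(g,x)\neq0$. Choose a continuous model $\tilde f$, invertible on $\cE(g)$, with $\|\tilde f-f\|<\frac12\min\|\Phi\|$ on $\cE(g)\times\cU$. Fix $u_0\in\cU$, and for $t\in[0,1]$ let
\begin{equation}\label{eq:kt}
\kappa_t(y)=(1-t)u_0+t\kappa(y)\in\cU,
\end{equation}
\[
H_t(y)=\tilde f(g(y),\kappa_t(y))-\tilde f(x,\kappa_t(y)).
\]
The points $g(y)$ and $x$ are distinct and lie in $\cE(g)$, so $H_t$ has no zero. Also $\|H_1-\Phi\|<\|\Phi\|$ pointwise, so the linear homotopy from $\Phi$ to $H_1$ has no zero. By (D1) and (D2),
\[
w(\Phi,0)=w(H_0,0)=w(\varphi\circ g,\varphi(x)),
\]
where $\varphi$ is any continuous extension of $\tilde f(\cdot,u_0)$ from $\cE(g)$ to $\R^n$.

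Expand the right side by (D4). Only components with $w(g,\Delta)\ne0$ contribute. These satisfy $\overline\Delta\subset\cE(g)$, because $\partial\Delta\subset g(\partial\Omega)$. If such a $\Delta$ does not contain $x$, then $x\notin\overline\Delta$. Injectivity on $\cE(g)$ gives $\varphi(x)\notin\varphi(\overline\Delta)$, so the term vanishes by (D1). By (D3), the component containing $x$ contributes an odd multiple of $w(g,x)$, which is nonzero.
\end{proof}

The next theorem states that an enclosed state can be kept enclosed.

\begin{thm}[Enclosure]\label{thm:enc}
Let $g:\partial\Omega\to\R^n$ and $\kappa:\partial\Omega\to\cU$ be continuous, let $f$ be nearly invertible on $\cE(g)$, and put $g^+(y)=f(g(y),\kappa(y))$. For every $x\in\cE(g)$ there is $u\in\cU$ with
\[
f(x,u)\in\cE(g^+).
\]
For any prescribed $u_0\in\cU$, the input $u$ can be chosen on a segment from $u_0$ to some $\kappa(y)$.
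\end{thm}
\begin{proof}
Define $\kappa_t$ by \eqref{eq:kt} and suppose that $f(x,\kappa_t(y))\notin\cE(g^+)$ for all $t$ and $y$. Since $g^+(y)\in\cE(g^+)$, the homotopy $g^+(y)-f(x,\kappa_t(y))$ has no zero. At $t=1$ it is the map $\Phi$ of \eqref{eq:Phi}. Hence $w(\Phi,0)=w(g^+,f(x,u_0))$, which is zero because $f(x,u_0)\notin\cE(g^+)$. This contradicts Lemma~\ref{lem:key}.
\end{proof}

\subsection{Analysis}

We can now address Problem~\ref{prob}.

\begin{thm}[Discrete-time Nagumo theorem]\label{thm:nagumo}
Fix $k$. Suppose that $f(\cdot,\cdot,k)$ is nearly invertible on $\cC(k)$, that $\cT(k+1)$ has no cavities, and that one of the following holds:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item there is a continuous map $\kappa:\partial\cC(k)\to\cU$ with $\kappa(y)\in\cK(y,k)$ for all $y$;
\item $\cK(y,k)$ is contractible for every $y\in\partial\cC(k)$.
\end{enumerate}
Then $\cK(x,k)\ne\emptyset$ for every $x\in\cC(k)$.

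If $\cT(k+1)$ has cavities, (i) still suffices provided that the map $y\mapsto f(y,\kappa(y),k)$, taken on the boundary of $\inte\cC(k)$, has winding number zero about one point of each cavity.
\end{thm}
\begin{proof}
Boundary states are covered by hypothesis, so let $x\in\Omega=\inte\cC$. Note that $\partial\Omega\subset\partial\cC$. Under (i), Theorem~\ref{thm:enc} with $g=\id$ gives $u$ with $f(x,u)\in\cE(g^+)$, and $\cE(g^+)\subset\cT$ by Lemma~\ref{lem:cav}. This also proves the last statement.

Under (ii), the set $\Gamma=\{(y,u):y\in\partial\Omega,\ u\in\cK(y)\}$ is compact and has contractible fibers. Lemma~\ref{lem:approx} in the Appendix gives continuous maps $\kappa^j:\partial\Omega\to\cU$ whose graphs lie within $1/j$ of $\Gamma$. Let $g_j(y)=f(y,\kappa^j(y))$. By uniform continuity,
\begin{equation}\label{eq:close}
\max_{y\in\partial\Omega}\dist(g_j(y),\cT)\to0.
\end{equation}
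Theorem~\ref{thm:enc} gives inputs $u_j$ with $f(x,u_j)\in\cE(g_j)$. Pass to a subsequence with $u_j\to u$, and suppose that $p=f(x,u)\notin\cT$.

Choose $R$ with $f(\cC\times\cU)\subset R\B$. Since $\cT$ has no cavities, a path in $\R^n\setminus\cT$ joins $p$ to a point outside $R\B$. This path and a small closed ball around $p$ form a compact connected set $P$ disjoint from $\cT$. By \eqref{eq:close}, $g_j(\partial\Omega)$ misses $P$ for large $j$. Then $P$ lies in an unbounded component of $\R^n\setminus g_j(\partial\Omega)$, so it misses $\cE(g_j)$. But $f(x,u_j)\in P$ for large $j$, a contradiction. Thus $u\in\cK(x)$.
\end{proof}

If the hypotheses hold for every $k$, Theorem~\ref{thm:nagumo} gives robust controlled invariance with the targets \eqref{eq:T1}, and an $N$-step robust barrier function with the targets \eqref{eq:T2}. By Lemma~\ref{lem:cav}, the targets \eqref{eq:T1} have no cavities if the sets $\cC(k)$ have none. The same target is used on the boundary and in the interior, so no margin is lost.

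For control-affine models and convex targets, the test is pointwise and exact. Here a local condition can replace near invertibility.

\begin{cor}\label{cor:affine}
Let $f$ be affine in $u$ and let $\cT$ be closed and convex. Suppose that $f$ is nearly invertible on $\cC$, or that it is continuously differentiable with $D_xf$ nonsingular on $(\inte\cC)\times\cU$. Then $\cK$ is nonempty on $\cC$ if and only if it is nonempty on $\partial\cC$. In particular, if $h(\cdot,k+1)$ is concave, then
\begin{multline}\label{eq:minprinc}
\min_{x\in\cC(k)}\max_{u\in\cU}h(f(x,u,k),k+1)\\
=\min_{x\in\partial\cC(k)}\max_{u\in\cU}h(f(x,u,k),k+1).
\end{multline}
\end{cor}
\begin{proof}
Assume that $\cK$ is nonempty on $\partial\cC$. Each $\cK(y)$ is convex, so the nearly invertible case follows from Theorem~\ref{thm:nagumo}(ii).

In the second case, suppose $\cK(x_0)=\emptyset$ for some $x_0\in\cC$. Separate the compact convex set $f(x_0,\cU)$ strictly from $\cT$. This gives $p\ne0$ such that $\psi(x)=\min_{u\in\cU}p^\top f(x,u)$ satisfies
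\[
\psi(x_0)>\sup_{z\in\cT}p^\top z\ge\max_{y\in\partial\cC}\psi(y).
\]
So $\psi$ attains its maximum over $\cC$ at an interior point $x^*$. The set $\cU^*$ of minimizing inputs at $x^*$ is compact and convex. Its affine image $\{D_xf(x^*,u)^\top p:u\in\cU^*\}$ does not contain $0$. Hence there are a vector $\xi$ and $c>0$ such that $p^\top D_xf(x,u)\xi\ge c$ for $x$ near $x^*$ and $u$ in a relatively open neighborhood $V$ of $\cU^*$. For small $s>0$ we obtain $p^\top f(x^*+s\xi,u)\ge\psi(x^*)+cs$ on $V$. On the compact set $\cU\setminus V$, the value $p^\top f(x^*,u)$ exceeds $\psi(x^*)$ by a fixed amount, so the same inequality holds there for small $s$. This contradicts the maximality of $x^*$.

For \eqref{eq:minprinc}, take as target the superlevel set of $h(\cdot,k+1)$ at the value of the right side.
\end{proof}

For sampled-data systems, cavities are harmless when the boundary trajectories are also safe between samples.

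\begin{cor}\label{cor:sampled}
Let $\cC$ be any nonempty compact set and let $f$ be an exact discretization on $\cC$, as in Remark~\ref{rem:ni}(a). Suppose there is a continuous $\kappa:\partial\cC\to\cU$ such that the solution from each $y\in\partial\cC$ with held input $\kappa(y)$ stays in $\cC$ over the sampling interval and ends in $\cC\ominus L_d\B$. Then every $x\in\cC$ has an input with $f(x,u)\in\cC\ominus L_d\B$.
\end{cor}
\begin{proof}
We may assume that $\Omega=\inte\cC$ is nonempty. Let $g^+(y)=f(y,\kappa(y))$ and $\|v\|\le L_d$. The solutions, followed by the translates $g^+ +tv$, form a homotopy within $\cC$ from $\id$ to $g^+ +v$. So $w(g^+ +v,p)=0$ for $p\notin\cC$, which means that $\cE(g^+)+v\subset\cC$. Apply Theorem~\ref{thm:enc} with $g=\id$.
\end{proof}

\begin{remark}
These results say that a safe input \emph{exists} at each interior state, so that the filter is feasible there. The filter must still be run online. The layer result \cite[Thm.~3]{ShawCortez2023} says that \emph{every} input is safe far enough from the boundary. It needs no invertibility and remains useful as a trigger.
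\end{remark}

\subsection{Sharpness}

Corollary~\ref{cor:affine} assumes convexity, and Theorem~\ref{thm:nagumo} assumes the absence of cavities or a winding condition. We now show that the corresponding test fails for \emph{every} smooth set that lacks the geometric property. A \emph{smooth body} is a nonempty compact $n$-dimensional $C^2$ submanifold of $\R^n$ with boundary.

\begin{thm}\label{thm:sharp}
Let $n\ge2$, let $\cC$ be a smooth body, and let $\cU=[0,1]$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\cC$ is not convex, there are $L_d>0$, $x_0\in\cC$ and a control-affine model, with each $f(\cdot,u)$ a diffeomorphism of $\R^n$, such that every $y\in\partial\cC$ has an input with $f(y,u)\in\cC\ominus L_d\B$, while $f(x_0,u)\notin\cC$ for all $u$.
\item If $\cC$ has a cavity, the same holds with boundary inputs that depend continuously on $y$, for a continuous model that need not be affine in $u$.
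\end{enumerate}
Consequently, the pointwise boundary test for robust controlled invariance of $\cC$ is valid for all invertible control-affine models if and only if $\cC$ is convex. The test with a continuous boundary feedback is valid for all invertible models if and only if $\cC$ has no cavities.
\end{thm}
\begin{proof}
(a) Translate so that $r\B\subset\inte\cC$ for some $r>0$, and put $q(x)=\sqrt{r^2+\|x\|^2}-6r/5$. Then $q$ is smooth and $1$-Lipschitz, $q(0)=-r/5$, and $q\ge r/5$ on $\partial\cC$.

By Motzkin's theorem \cite{Motzkin1935}, a closed subset of $\R^n$ in which every point of $\R^n$ has a unique nearest point is convex. So some point $c$ has two distinct nearest points $a_0,a_1\in\cC$, at distance $\rho>0$. The open ball $B^\circ$ with center $c$ and radius $\rho$ misses $\cC$, and $\nu_i=(a_i-c)/\rho$ is the inward unit normal of $\cC$ at $a_i$.

Since $\nu_0\ne\nu_1$, the angle $\theta$ between $\nu_0$ and $-\nu_1$ is less than $\pi$. Let $Q_0=I$. Let $Q_1$ be the planar rotation by $\theta$ with $Q_1\nu_0=-\nu_1$, acting as the identity on the orthogonal complement of its plane. Then
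\begin{equation}\label{eq:opp}
\nu_1^\top Q_1x=-\nu_0^\top Q_0x\quad\text{for all }x.
\end{equation}
Write $a_u$, $\nu_u$, $Q_u$ for the linear interpolations between the values at $0$ and $1$. Fix $0<\eta<\cos(\theta/2)$, and for $s>0$ define
\[
f(x,u)=a_u+s\big(Q_ux+\eta\,q(x)\nu_u\big).
\]
This model is affine in $u$. The smallest singular value of $Q_u$ is at least $\cos(\theta/2)$, and $\eta q(\cdot)\nu_u$ is $\eta$-Lipschitz. So each $f(\cdot,u)$ is a diffeomorphism of $\R^n$.

For small $s$, both points $f(0,i)=a_i-(s\eta r/5)\nu_i$ lie in $B^\circ$. So does the segment $f(0,\cU)$, and we take $x_0=0$.

Given $y\in\partial\cC$, use \eqref{eq:opp} to choose $i\in\{0,1\}$ with $\nu_i^\top Q_iy\ge0$. Then $f(y,i)=a_i+sv$, where $\nu_i^\top v\ge\eta r/5$ and $\|v\|\le R$ for a constant $R$ independent of $y$ and $s$. Since $\partial\cC$ is $C^2$, for some $\rho'>0$ the set $\cC$ contains the balls of radius $\rho'$ centered at $a_i+\rho'\nu_i$, $i=0,1$. Now
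\[
\|sv-\rho'\nu_i\|^2\le\rho'^2-s\big(2\rho'\eta r/5-sR^2\big).
\]
For small fixed $s$, the point $f(y,i)$ therefore lies in one of these balls, at a depth at least some $L_d>0$ independent of $y$.

(b) Let $O$ be a cavity. Near a point of $\partial\cC$, the complement of $\cC$ is one side of a hypersurface. Hence $\partial O$ is open and closed in $\partial\cC$. Let $a\in\overline O$ have maximal norm. The line $\R a$ is normal to $\partial\cC$ at $a$. For small $\epsilon>0$ we thus have $x_0=(1+\epsilon)a\in\inte\cC$ and $c=(1-\epsilon)a\in O$, and both lie in an open ball around $a$ that misses $\partial\cC\setminus\partial O$. The flow of a vector field supported in this ball gives a diffeomorphism $\varphi_0$ that fixes $\partial\cC\setminus\partial O$ and has $\varphi_0(x_0)=c$.

For large $\lambda$, the flow of a field supported near the segment $[x_0,\lambda a]$ moves $x_0$ to $\lambda a$ and fixes $\overline O$. Follow it by an orientation-preserving similarity taking $a$ to $x_0$ and $\lambda a$ to $c$, and call the composition $\varphi_1$. The similarity ratio tends to zero as $\lambda\to\infty$. So for large $\lambda$ we have $\varphi_1(\partial O)\subset\cC$ and $\varphi_1(x_0)=c$.

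Both maps are isotopic to the identity, so they are joined by a continuous family $\varphi_u$ of diffeomorphisms. Put
\[
\tilde f(x,u)=\varphi_u(x)-\varphi_u(x_0)+c.
\]
Let $\kappa=1$ on $\partial O$ and $\kappa=0$ on the rest of $\partial\cC$. Then $\kappa$ is continuous, $\tilde f(y,\kappa(y))\in\cC$, and $\tilde f(x_0,u)=c\notin\cC$ for all $u$. To obtain $L_d>0$, follow $\tilde f$ by the flow of a smooth compactly supported field that points strictly inward on $\partial\cC$ and vanishes at $c$.

The final statements follow from (a), (b), Corollary~\ref{cor:affine}, Theorem~\ref{thm:nagumo} and Lemma~\ref{lem:cav}.
\end{proof}

\section{Extensions and Implementation}\label{sec:ext}

Theorem~\ref{thm:enc} allows the enclosing surface to intersect itself, so it can be iterated along a prediction horizon. We use this for predictive filters and for the construction of barrier functions. We then treat uncertainty that is described more precisely than by a norm bound.

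\subsection{Predictive Safety Filter}

Let $r_0=0$ and $r_{l+1}=L_fr_l+L_d$. These are the Lipschitz error bounds used in \cite{Limon2002,ShawCortez2023}. The filter problem $\cP_{sf}(x,k)$ of \cite{ShawCortez2023} minimizes the distance between $u_0$ and a nominal input, subject to $u_0,\dots,u_{N-1}\in\cU$ and
\begin{equation}\label{eq:psf}
\hat x_0=x,\quad \hat x_{l+1}=f(\hat x_l,u_l,k+l),\quad \hat x_l\in\cS_l
\end{equation}
along the horizon. For $l<N$, $\cS_l=\{x:b(x,k+l)\ge L_br_l\}$, where $L_b$ is a Lipschitz constant of $b$. The set $\cS_N$ is \eqref{eq:T2} at time $k+N$. The next theorem holds for arbitrary closed sets $\cS_l$.

\begin{thm}\label{thm:psf}
Suppose that $\cS_0,\dots,\cS_N$ have no cavities and that $f(\cdot,\cdot,k+l)$ is nearly invertible on $\cS_l$ for $l<N$. Suppose that each $y\in\partial\Omega$ has a feasible plan $(\kappa^0(y),\dots,\kappa^{N-1}(y))$ for $\cP_{sf}(y,k)$, and that this plan depends continuously on $y$. Then $\cP_{sf}(x,k)$ is feasible for every $x\in\overline\Omega$.
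\end{thm}
\begin{proof}
Let $g_0=\id$ and $g_{l+1}(y)=f(g_l(y),\kappa^l(y),k+l)$. By Lemma~\ref{lem:cav}, $\cE(g_l)\subset\cS_l$ for $0\le l\le N$. We have $\hat x_0=x\in\cE(g_0)$. Whenever $\hat x_l\in\cE(g_l)$, Theorem~\ref{thm:enc} provides $u_l$ with $\hat x_{l+1}\in\cE(g_{l+1})$. The resulting plan satisfies \eqref{eq:psf}.
\end{proof}

The roll-outs of any continuous policy, such as a neural network, form a continuous family of plans. If they are feasible from a closed surface, then the initial feasibility required in \cite[Thm.~1]{ShawCortez2023} holds throughout the region inside, even where the policy itself is unsafe. Read in reverse, the theorem says that no continuous policy has feasible roll-outs from a surface that surrounds an infeasible state.

\subsection{Time-Varying Barrier Functions from Boundary Roll-Outs}

The design of time-varying barrier functions is left open in \cite{ShawCortez2023}. The following construction reduces it to finding plans from the boundaries of a sequence of regions, which need not be invariant. A continuous-time use of trajectories that start on a boundary and return appears in \cite[Prop.~2]{Wiltz2025}.

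For $j\ge0$, choose nonempty bounded open sets $\Omega_j$ and continuous maps $\kappa^{j,l}:\partial\Omega_j\to\cU$, $0\le l<N$. Define the nominal roll-outs by $g_{j,0}=\id$ and
\[
g_{j,l+1}(y)=f(g_{j,l}(y),\kappa^{j,l}(y),jN+l).
\]

\begin{thm}\label{thm:construct}
Suppose that the sets $\cX(k)$ and $\overline\Omega_j$ have no cavities, and that each $f(\cdot,\cdot,k)$ is nearly invertible and $L_f$-Lipschitz in $x$ on $\cX(k)$. Suppose that for all $j$ and all $y\in\partial\Omega_j$,
\begin{align*}
g_{j,l}(y)&\in\cX(jN+l)\ominus r_l\B,\quad 0\le l<N,\\
g_{j,N}(y)&\in\overline\Omega_{j+1}\ominus r_N\B.
\end{align*}
Then the sets
\[
\cC(jN+l)=\cE(g_{j,l})\oplus r_l\B,\quad 0\le l<N,
\]
are robustly controlled invariant, with $\cC(k)\subset\cX(k)$ and $\cC(jN)=\overline\Omega_j$. Their signed distance $h(x,k)$ is a $1$-step robust barrier function with $L_h=1$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:cav}, both displayed inclusions extend from $g_{j,l}(\partial\Omega_j)$ to $\cE(g_{j,l})$. Hence $\cC(k)\subset\cX(k)$ and $\cE(g_{j,N})\oplus r_N\B\subset\overline\Omega_{j+1}=\cC(jN+N)$.

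Let $k=jN+l$ and $x\in\cC(k)$. Choose $\hat x\in\cE(g_{j,l})$ with $\|x-\hat x\|\le r_l$. Theorem~\ref{thm:enc} gives $u$ with $f(\hat x,u,k)\in\cE(g_{j,l+1})$. Both $x$ and $\hat x$ lie in $\cX(k)$, so for $\|v\|\le L_d$,
\[
\|f(x,u,k)+v-f(\hat x,u,k)\|\le L_fr_l+L_d=r_{l+1}.
\]
Thus $f(x,u,k)+L_d\B\subset\cC(k+1)$, which also gives $h(f(x,u,k),k+1)\ge L_d$.
\end{proof}

\begin{remark}[Finite checks]
In Corollary~\ref{cor:affine}, if $f$ is $L_f$-Lipschitz in $x$ on $\partial\cC$, it suffices to steer each point of a $\delta$-net of $\partial\cC$ into $\cT\ominus L_f\delta\B$. Lipschitz families of roll-outs can be sampled in the same way. For a smooth or convex body this takes $O(\delta^{1-n})$ points, against order $\delta^{-n}$ for the whole set. One dimension is saved, and the count remains exponential in $n$.
\end{remark}

\subsection{State-Dependent Uncertainty}

Suppose now that $d$ belongs to a known nonempty family $\cD$ of functions on $\cC\times\cU$, such as the errors caused by an uncertain parameter. Replacing $\cD$ by the ball $L_d\B$ may be conservative. We assume that, for all $d\in\cD$, $x,x'\in\cC$ and $u\in\cU$,
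\begin{equation}\label{eq:rel}
\begin{gathered}
\|d(x,u)\|\le L_d,\\
\|d(x,u)-d(x',u)\|\le\ell\,\|f(x,u)-f(x',u)\|.
\end{gathered}
\end{equation}
Write $\cC^+=\cC(k+1)$. Call $u$ \emph{$\cD$-safe at $x$} if $f(x,u)+d(x,u)\in\cC^+$ for every $d\in\cD$.

\begin{thm}\label{thm:structured}
Let $f$ be nearly invertible on $\cC$, let $\cC^+$ have no cavities, and let \eqref{eq:rel} hold. Assume one of the following:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\cC^+$ is convex, $c+r\B\subset\cC^+\subset c+R\B$, and $L_d+\ell(R+L_d)\le r$;
\item the signed distance $\sigma$ of $\cC^+$ has an $M$-Lipschitz gradient on $\{|\sigma|<\rho\}$, where $\rho>6L_d$ and $\ell+5ML_d\le1$.
\end{enumerate}
If a continuous $\kappa:\partial\cC\to\cU$ is $\cD$-safe at every boundary state, then every $x\in\cC$ has a $\cD$-safe input.
\end{thm}
\begin{proof}
Let $Z=\cC^+\oplus L_d\B$ and $\cT=\cC^+\ominus L_d\B$. We first construct a continuous $\xi:Z\to\R^n$ with $z+\xi(z)\in\cT$ and
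\begin{equation}\label{eq:cone}
z'+t(\xi(z)+e)\in\cC^+
\end{equation}
whenever $z'\in\cC^+$, $\|z'-z\|\le L_d$, $t\in[0,1]$ and $\|e\|\le\ell\|\xi(z)\|$.

In case (a), take $\xi(z)=c-z$. Then $z+\xi(z)=c\in\cT$. The point in \eqref{eq:cone} equals $(1-t)z'+t(c+z'-z+e)$, and $\|z'-z+e\|\le r$, so it lies in $\cC^+$.

In case (b), take $\xi(z)=(L_d-\sigma(z))\nabla\sigma(z)$ if $\sigma(z)<L_d$, and $\xi(z)=0$ otherwise. Only the first alternative needs proof. On $\{|\sigma|<\rho\}$ we have $\|\nabla\sigma\|=1$. Along the integral curves of $\nabla\sigma$, the $1$-Lipschitz function $\sigma$ grows at unit rate, so these curves are straight. Hence $\sigma(z+\xi(z))=L_d$. Since $\|\xi(z)\|\le2L_d$ and $\ell\le1$, the segment in \eqref{eq:cone} stays within $5L_d$ of $z$, and thus in $\{|\sigma|\le6L_d\}$. Along it, the $t$-derivative of $\sigma$ is at least $\|\xi(z)\|(1-5ML_d-\ell)\ge0$. This proves \eqref{eq:cone}.

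Now suppose that $x\in\Omega=\inte\cC$ has no $\cD$-safe input. Then $f(x,\cU)\cap\cT=\emptyset$. The map $g_0(y)=f(y,\kappa(y))$ takes values in $Z$. Put $g_t=g_0+t\,\xi\circ g_0$. If $g_t(y)=f(x,\kappa(y))$ for some $t$ and $y$, set $u=\kappa(y)$ and $z=g_0(y)$. For each $d\in\cD$, \eqref{eq:rel} gives $\|d(x,u)-d(y,u)\|\le t\ell\|\xi(z)\|$. So $f(x,u)+d(x,u)$ has the form \eqref{eq:cone} with $z'=z+d(y,u)\in\cC^+$. Then $u$ would be $\cD$-safe at $x$, which was excluded.

Therefore the homotopy $g_t-f(x,\kappa)$ has no zero. Neither has $g_1-f(x,\kappa_t)$, with $\kappa_t$ as in \eqref{eq:kt}, because $g_1$ takes values in $\cT$. By Lemma~\ref{lem:cav},
\[
w(g_0-f(x,\kappa),0)=w(g_1,f(x,u_0))=0.
\]
This contradicts Lemma~\ref{lem:key} with $g=\id$.
\end{proof}

For a smooth body without cavities, (b) permits any $\ell<1$ once $L_d$ is small. The threshold $1$ cannot be raised. Take $\cC=\cC^+=[-1,1]$, $f(x,u)=1-\epsilon+\epsilon x$, and the single disturbance $d(x,u)=\ell\epsilon(1-|x|)$, with $\ell>1$ and $\epsilon>0$ arbitrarily small. Both endpoints are safe, and $x=0$ is not.

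\section{Examples}\label{sec:examples}

\subsection{Two-Tank Example}\label{ssec:tank}

The two-tank system of \cite[Sec.~V-A]{ShawCortez2023}, before its square roots are replaced by polynomial fits, is
\begin{align*}
f_1&=x_1-0.04\sqrt{x_1}+0.08v_1,\\
f_2&=x_2-0.04\sqrt{x_2}+0.04\sqrt{x_1}+0.08v_2
\end{align*}
on $\cX=[0.2,1]^2$. Here $v=((1-u_2)u_1,\,u_1u_2)$ ranges over the triangle $v\ge0$, $v_1+v_2\le1$. The candidate barrier function, with the signs used in the appendix of that paper, is
\[
h(x)=0.12-(x_1-0.63)^2-2.69(x_2-0.63)^2.
\]
It is checked there on a two-dimensional grid of $10{,}000$ states.

The layer of \cite[Thm.~3]{ShawCortez2023} is $\{0\le h\le a\}$, with $a$ at least $L_h$ times the longest step. At $x=(1,0.2)$ and $v=(0,1)$ the step is longer than $0.1$. With the stated value $L_h=1.331$, this forces $a>0.13>\max h$. The layer is therefore all of $\cC$.

The model is affine in $v$. It is invertible on $\cX$, since it is triangular and $t-0.04\sqrt t$ increases on $[0.2,1]$. As $h$ is concave, \eqref{eq:minprinc} applies. For every horizon and disturbance bound, $h$ is an $N$-step robust barrier function for this model if and only if the barrier inequality can be met on the curve $h=0$.

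\subsection{Simple Examples}

In these examples $L_d=0$ and $\cT=\cC$.

\begin{example}[Arbitrary sampling periods]
Let $\dot x=F(x,u)$ be as in Remark~\ref{rem:ni}(a), and suppose $F(y,\kappa(y))=0$ on the boundary of a compact set $\cC$, for some continuous $\kappa$. By Corollary~\ref{cor:sampled}, $\cC$ is controlled invariant at the sampling instants for every period over which the solutions exist. No bound on the speed or instability of the interior dynamics is needed.
\end{example}

\begin{example}[No continuous safe feedback]\label{ex:disc}
Let $\cC=[-1,1]$, $\cU=[-3,3]$ and $f(x,u)=10x-u^3+3u$. Both endpoints have admissible inputs, so Theorem~\ref{thm:nagumo}(i) applies. A continuous safe feedback $\pi$ would have $\pi(-1)<-2$ and $\pi(1)>2$. There would then be $x'<x''$ with $\pi(x')=-1$ and $\pi(x'')=1$. Safety at these points requires $10x'\ge1$ and $10x''\le-1$, which is impossible. So Theorem~\ref{thm:nagumo} covers sets that no continuous closed loop keeps invariant.
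\end{example}

\begin{example}[Open maps do not suffice]\label{ex:open}
Identify $\R^2$ with $\mathbb C$. Let $\cC$ be the unit disc, $\cU=\{|u|\le2\}$, and $f(z,u)=2+uz^2+z^3/2$. Each $f(\cdot,u)$ is a nonconstant polynomial, hence open. On the boundary, $\kappa(z)=-2\bar z^2$ gives $f=z^3/2\in\cC$. Yet $f(0,u)=2\notin\cC$ for all $u$.
\end{example}

\begin{example}[Connected input sets do not suffice]
Let $\cC$ be the unit disc and $f(x,u)=x+u$, and replace the convex input set by the circle $\|u\|=3/2$. The feedback $\kappa(y)=-3y/2$ is continuous and safe on the boundary, but the origin has no safe input.
\end{example}

\section{Conclusion}

We have shown that Nagumo's boundary test carries over to nearly invertible discrete-time models with compact convex input sets. For compact sets and targets without cavities, a continuous choice of safe inputs on the boundary guarantees a safe input at every interior state. For control-affine models and convex targets, continuity is unnecessary. Both geometric conditions are exact among smooth bodies in dimension at least two.

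The results concern compact safe sets and safety at the sampling instants. The barrier construction of Theorem~\ref{thm:construct} requires suitable boundary plans, and we give no general method for finding them. Such a method, and an extension to unbounded safe sets, remain open.

\section{Appendix}

\subsection{Continuous approximation of contractible input sets}

The following lemma is a version of a classical graph approximation theorem \cite{MasColell1974}. We include the standard argument because our domain need not be a polyhedron.

\begin{lem}\label{lem:approx}
Let $A\subset\R^n$ and $\Gamma\subset A\times\cU$ be compact, and suppose that $K(y)=\{u:(y,u)\in\Gamma\}$ is contractible for each $y\in A$. For every $\epsilon>0$ there is a continuous $\kappa:A\to\cU$ with $\dist((y,\kappa(y)),\Gamma)<\epsilon$ for all $y\in A$.
\end{lem}
\begin{proof}
Put $K_\delta(z)=\{u\in\cU:\dist((z,u),\Gamma)<\delta\}$, so that $K_\delta(z)\subset K_{\delta+\|z-z'\|}(z')$. We claim that for each $\alpha>0$ there is $\delta\in(0,\alpha)$ such that, for every $z\in A$, the inclusion $K_\delta(z)\to K_\alpha(z)$ is homotopic to a constant.

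Fix $y\in A$ and a contraction $H:K(y)\times[0,1]\to K(y)$ to a point $u_y$. Set $H(u,0)=u$ and $H(u,1)=u_y$ for all $u\in\cU$. By Tietze's theorem and projection onto $\cU$, extend $H$ to a continuous map $\cU\times[0,1]\to\cU$. By compactness, $K(y)$ has a relatively open neighborhood $V$ with $H(V\times[0,1])\subset K_{\alpha/2}(y)$. The compact set $\{y\}\times(\cU\setminus V)$ misses $\Gamma$, so $K_{2\delta_y}(y)\subset V$ for some $\delta_y\in(0,\alpha/2)$. If $\|z-y\|<\delta_y$, then $H$ contracts $K_{\delta_y}(z)\subset V$ within $K_{\alpha/2}(y)\subset K_\alpha(z)$. Covering $A$ by finitely many such balls and taking the smallest $\delta_y$ proves the claim.

Starting from $\epsilon_n=\epsilon/2$, use the claim to choose $\epsilon_n>\dots>\epsilon_0>0$ such that $K_{2\epsilon_i}(z)$ contracts within $K_{\epsilon_{i+1}}(z)$ for all $z\in A$. Take a locally finite triangulation of $\R^n$ by simplices of diameter at most $\epsilon_0/4$. Keep the simplices that meet $A$, together with their faces. For each retained simplex $S$, choose $z_S\in A$ within $\epsilon_0/4$ of every point of $S$.

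We define $\kappa$ by induction on dimension so that $\kappa(S)\subset K_{\epsilon_i}(z_S)$ when $\dim S=i$. At a vertex $S$, choose any value in $K(z_S)$. If $\dim S=i+1$, each facet $S'$ has $\|z_{S'}-z_S\|\le\epsilon_0/2$. So $\kappa$ maps the relative boundary of $S$ into $K_{2\epsilon_i}(z_S)$. This boundary map is null-homotopic in $K_{\epsilon_{i+1}}(z_S)$, and hence extends over $S$ with values in that set. Finally, each $y\in A$ lies in some retained $S$, and $\kappa(y)\in K_{\epsilon_n}(z_S)\subset K_\epsilon(y)$.
\end{proof}

\end{document}
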